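# SHARP RATES FOR THREE-OPERATOR SPLITTING WITH ARBITRARY NONNEGATIVE INERTIA

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much nonnegative inertia can improve the worst-case order of the three-operator splitting algorithm. Before each step, any nonnegative combination of all previous increments may be added to the iterate, and the step may have any nonnegative relaxation. The parameters may be unbounded and may be chosen with full knowledge of the problem. We prove that no such algorithm improves the order $1/\sqrt N$ of the fixed point residual, even for the feasibility problem of two subspaces. The same barrier holds for primal-dual splitting of forward-backward type. For affine problems with an error bound of small modulus $\theta$, inertia does help: the optimal worst-case asymptotic convergence factor in this class is $1-\Theta(\theta^{4/3})$. This lies strictly between the factors attainable with alternated inertia and with unrestricted methods.

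2020 *Mathematics Subject Classification.* Primary 47H05, Secondary 47H09, 47J25, 30C85, 90C25.

*Key words and phrases.* three-operator splitting algorithm, multi-step inertia, alternated inertia, lower bound, linear convergence, harmonic measure.

## 1. Introduction

We study the inclusion $0\in(A+B+C)(u)$ in a real Hilbert space, where $A$ and $B$ are maximally monotone and $C$ is cocoercive. The three-operator splitting algorithm of Davis and Yin [11] solves it by iterating an averaged operator. After $N$ steps the fixed point residual is $O(1/\sqrt N)$. The exponent is sharp already for the Douglas–Rachford algorithm applied to two subspaces [10].

The usual remedy for this slow convergence is inertia, that is, extrapolation along previous increments. Examples are the inertial proximal point algorithm [1], the inertial Douglas–Rachford and three-operator algorithms [6, 8], and multi-step inertial algorithms [12]. Matsushita [18] asked for an accelerated three-operator algorithm that needs no strong monotonicity. He proposed to extrapolate at every second step, proved weak convergence, and observed speed-ups on optimal control problems.

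The convergence theorems in these works restrict the inertial parameters, and none gives a better worst-case order. Yet a better order is possible. Anchoring [17] and methods with correction terms [16, 7] have residual $O(1/N)$, which is optimal [20, 15]. It is therefore natural to ask whether inertia could do the same with larger parameters, longer memory or better tuning.

Earlier negative results concern more restricted schemes. Poon and Liang [21] explained why one-step inertia can fail when the iterates spiral, and Gidel et al. [13] showed that the sign of a constant momentum parameter matters in bilinear games. Closest to our question, Golowich, Pattathil and Daskalakis [14] proved lower bounds of order $1/\sqrt N$ in monotone games for linear methods with fixed memory and constant coefficients. These results do not cover variable parameters with unlimited memory.

Our purpose is to settle the question for all nonnegative inertial and relaxation parameters. We prove the following.

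- **Inertia does not improve the sublinear order** (Theorem 3.7). The residuals of the algorithm without inertia are nonincreasing and square summable. Conversely, let $\{r_k\}$ be any nonnegative sequence with these two properties. For one fixed pair of subspaces, there is a starting point from which every such inertial algorithm has residual at least $cr_k$ at every iteration, where $c>0$ is absolute. Theorem 5.2 gives the same conclusion for a primal-dual algorithm, with a constant depending on its stepsizes.
- **Inertia improves linear convergence by an exact power** (Theorem 4.2). Consider affine problems with an error bound of small modulus $\theta$. In the worst case, the asymptotic number of iterations per digit is of order $\theta^{-2}$ with no inertia or with alternated inertia. With the best nonnegative inertia it is of order $\theta^{-4/3}$, and an explicit scheme attains this order.

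The lower bounds follow from one inequality for polynomials, Proposition 3.6. Its proof treats inertia as a delay and shows that damping some frequencies by a delay amplifies others. This is similar in spirit to Bode's integral constraints in feedback design [4].

Section 2 collects preliminary facts. Section 3 introduces the algorithm and proves the main lower bound. Section 4 treats linear convergence, and Section 5 treats primal-dual splitting. Section 6 concludes the paper.

## 2. Preliminaries

Throughout, $\mathcal H$ is a real Hilbert space, and the terminology for monotone operators is that of [3]. The normal cone operator of a closed subspace $X$ is denoted by $N_X$. Its resolvent is the orthogonal projection onto $X$, for every stepsize. For subharmonic functions and harmonic measure we refer to [22].

**Proposition 2.1.** [9, Proposition 2.1 and Corollary 4.2] *Let $A,B$ be maximally monotone, let $C$ be $\beta$-cocoercive, let $\gamma,\lambda>0$, and put*
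$$T:=I-\lambda J_{\gamma A}+\lambda J_{\gamma B}\circ(2J_{\gamma A}-I-\gamma C\circ J_{\gamma A}).\tag{2.1}$$
*Then $J_{\gamma A}(\operatorname{Fix}T)=(A+B+C)^{-1}(0)$. If $\gamma<4\beta$ and $\lambda<2-\gamma/(2\beta)$, then $T$ is $2\lambda\beta/(4\beta-\gamma)$-averaged.*

Our hard instance is a continuous version of the direct sums of pairs of lines used in [2, 10].

**Example 2.2.** Let $\Omega\subset(0,\pi)$ be an interval, and regard $\mathcal H=L^2(\Omega;\mathbb C)$ as a real Hilbert space. Define
$$X_1:=\{x: x(\omega)\in\mathbb R\ \text{a.e.}\},\qquad X_2:=\{x:x(\omega)\in e^{i\omega/2}\mathbb R\ \text{a.e.}\},$$
and let $A=N_{X_1}$, $B=N_{X_2}$, $C=0$. The two projections are $x\mapsto\frac12(x+\overline x)$ and $x\mapsto\frac12(x+e^{i\omega}\overline x)$. Hence $u=J_{\gamma A}(w)$ and $v=J_{\gamma B}(2u-w)$ satisfy
$$v-u=\tfrac12(e^{i\omega}-1)w,\qquad \|v-u\|^2=\int_\Omega\sin^2(\omega/2)\,|w(\omega)|^2\,d\omega.\tag{2.2}$$
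In particular, $\operatorname{Fix}T=\{0\}$.

In the next lemma, the parameter $s$ improves the bound on the real axis and worsens the bound elsewhere. The lemma says that the first effect dominates.

**Lemma 2.3.** *There are absolute constants $\Lambda\ge20$ and $\kappa\in(0,1)$ with the following property. Let $U$ be upper semicontinuous and bounded above on the strip $0\le\operatorname{Re}\zeta\le\Lambda$, and subharmonic in its interior. Suppose that $b,m,s\ge0$ and*
$$U(i\omega)\le-m\qquad(\omega\in\mathbb R),\tag{2.3}$$
$$U(x)\le(b-s/10)x^2\qquad(2\le x\le\Lambda),\tag{2.4}$$
$$U(\zeta)\le13(s+b)\Lambda^2\max\{1,|\zeta|/\Lambda\}^3\qquad(2\le\operatorname{Re}\zeta\le\Lambda).\tag{2.5}$$
*Then the following hold:*

(a) *$U(\zeta)\le78(s+b)\Lambda^2$ whenever $\operatorname{Re}\zeta\ge0$ and $|\zeta|\le\Lambda$;*

(b) *$U(1)\le78b\Lambda^2-s-\kappa m$.*

*Proof.* (a) This part holds for every $\Lambda\ge20$. By (2.5), it suffices to consider a point $\zeta_0$ with $0\le\operatorname{Re}\zeta_0\le2$ and $|\zeta_0|\le\Lambda$. Write $\zeta=x+i(\operatorname{Im}\zeta_0+t)$. On the line $x=2$,
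$$\max\{1,|\zeta|/\Lambda\}^3\le(1.1+|t|/20)^3\le3\cosh(t/2).$$
Since $\cos1>1/2$, the harmonic function $78(s+b)\Lambda^2\cos(x/2)\cosh(t/2)$ dominates $U$ on the lines $x=0$ and $x=2$. It also dominates $U$ for $0\le x\le 2$ and large $|t|$. The maximum principle gives the claim at $\zeta_0$.

(b) Write $\Lambda=2\cosh V$, and consider the rectangle
$$R:=\{x+it:0\le x\le\pi/2,\ |t|\le V\}.$$
Let $\Gamma_0$ be its left side, $\Gamma_1$ its right side, and $\Gamma_2$ the union of its horizontal sides. The map $2\sin(\cdot)$ sends $R$ into the half-disc in (a) and $\Gamma_0$ into the imaginary axis. It sends $\pi/2+it$ to $2\cosh t$ and $\pi/6$ to $1$.

Let $\mu$ be the harmonic measure of $R$ at $\pi/6$. By (2.3), (2.4) and (a),
$$U(1)\le-m\mu(\Gamma_0)+78b\Lambda^2-s\left(\frac25\int_{\Gamma_1}\cosh^2t\,d\mu-78\Lambda^2\mu(\Gamma_2)\right).\tag{2.6}$$
Separation of variables gives
$$\mu(\Gamma_2)=\frac4\pi\sum_{k\ge1\ \mathrm{odd}}\frac{\sin(k\pi/3)}{k\cosh(2kV)},$$
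so $\Lambda^2\mu(\Gamma_2)$ stays bounded as $V\to\infty$. On the other hand, $\mu|_{\Gamma_1}$ increases to the harmonic measure on the right side of the infinite strip, whose density is
$$\frac{\sin(\pi/3)}{\pi(\cosh2t+\cos(\pi/3))}.$$
The function $\cosh^2t$ is not integrable against this density. Hence the expression in parentheses in (2.6) tends to infinity. Fix $V$ so that this expression is at least $1$ and $\Lambda\ge20$, and put $\kappa:=\mu(\Gamma_0)$. □

## 3. Inertial three-operator splitting algorithms and lower bounds

**Problem 3.1.** Given maximally monotone operators $A,B\colon\mathcal H\rightrightarrows\mathcal H$ and a $\beta$-cocoercive operator $C\colon\mathcal H\to\mathcal H$, find a point of $(A+B+C)^{-1}(0)$. This set is assumed to be nonempty.

**Algorithm 3.2.** Choose $z_0\in\mathcal H$ and $\gamma>0$. For $k\ge0$, set
$$\begin{cases}w_k=z_k+\sum_{j=1}^k\alpha_{k,j}(z_j-z_{j-1}),\\ u_k=J_{\gamma A}(w_k),\\ v_k=J_{\gamma B}(2u_k-w_k-\gamma C(u_k)),\\ z_{k+1}=w_k+\lambda_k(v_k-u_k).\end{cases}$$
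We call $\|u_k-v_k\|$ the *residual*.

**Assumption 3.3.** $\alpha_{k,j}\ge0$ and $\lambda_k\ge0$ for all $k$ and $j$.

**Remark 3.4.**

- Our lower bounds hold simultaneously for all parameters satisfying Assumption 3.3. They therefore cover adaptive and random rules, line searches, and choices made with knowledge of the solution.
- Algorithm 3.2 contains the inertial algorithm of [8] and the alternated inertial algorithm of [18], when their two starting points coincide. Anchoring terms, negative coefficients, and schemes that evaluate the operators at one extrapolated point but relax from another are not covered in general.
- Let $\alpha_{k,j}=0$ and $\lambda_k=\lambda$, with $\gamma,\lambda$ in the range of Proposition 2.1. Averagedness shows that the residuals are nonincreasing and that
$$\sum_{k\ge0}\|u_k-v_k\|^2\le\frac{\operatorname{dist}(z_0,\operatorname{Fix}T)^2}{\lambda(2-\gamma/(2\beta)-\lambda)}.\tag{3.1}$$
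- The familiar example of two lines in the plane cannot give our lower bound. Once the iterates have made a full turn, their increments positively span the plane. A single step with suitable $\alpha_{k,j}\ge0$ then reaches the solution.

### 3.1. Polynomial estimates

We call a polynomial $p$ *admissible of order $N$* if $p=p_N$ for a sequence of the form
$$p_0=1,\qquad p_{n+1}(y)=p_n(y)+y\sum_{j=0}^nh_{n,j}\,p_j(y),\qquad h_{n,j}\ge0.\tag{3.2}$$
Such a polynomial has nonnegative coefficients, degree at most $N$, and $p(0)=1$. The number $s$ in the next lemma measures the total delay in (3.2).

**Lemma 3.5.** *Let $p$ be admissible of order $N$, let $y_0>0$ and $K\ge2$, and put $\bar t:=\log p(y_0)$. There is $s\ge0$ such that:*

(a) *$|p(\rho y_0)|\le\exp(\bar t\max\{1,|\rho|\})$ for $\rho\in\mathbb C$;*

(b) *$p(\rho y_0)e^{-\rho\bar t}\le\exp(-s\rho^2/5)$ for $2\le\rho\le K$;*

(c) *$|p(\rho y_0)e^{-\rho\bar t}|\le\exp(3s\max\{K,|\rho|\}^2)$ for $\operatorname{Re}\rho\ge1$;*

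(d) *$a\bar t\le s+Na^2/2$ for $0<a\le1/K$.*

*Proof.* Put $t_n:=\log p_n(y_0)$, so that $0=t_0\le\dots\le t_N=\bar t$. If $t_{n+1}=t_n$, then $p_{n+1}=p_n$. Otherwise the numbers
$$\pi_{n,j}:=\frac{y_0h_{n,j}e^{t_j}}{e^{t_{n+1}}-e^{t_n}}\qquad(0\le j\le n)$$
are nonnegative and sum to $1$. For such $n$, for $t\in[t_n,t_{n+1}]$ and for fixed $\rho$, define
$$F(t):=e^{-\rho t}\Big(p_n(\rho y_0)+\rho(e^t-e^{t_n})\sum_j\pi_{n,j}e^{-t_j}p_j(\rho y_0)\Big).$$
Then $F$ is continuous and piecewise smooth, and $F(t_n)=e^{-\rho t_n}p_n(\rho y_0)$ for every $n$. In particular $F(0)=1$. On $(t_n,t_{n+1})$ it satisfies the delay equation
$$F'(t)=\rho\sum_j\pi_{n,j}\big(e^{-(\rho-1)(t-t_j)}F(t_j)-F(t)\big).\tag{3.3}$$
On the same interval put $g(t):=\sum_j\pi_{n,j}\min\{t-t_j,1/K\}$, and let
$$s:=\int_0^{\bar t}g(t)\,dt.$$

(a) Let $\rho\ge1$. If $F(t_j)\le1$ for $j\le n$, then (3.3) gives $F'\le\rho(1-F)$ on $(t_n,t_{n+1})$, so $F\le1$ there. By induction, $F(\bar t)\le1$. The general case follows because $p$ has nonnegative coefficients.

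(b) Let $\psi(t):=(\rho^2/5)\int_0^tg$ and $E:=Fe^\psi$. Then $0\le\psi'\le\rho/5$ and $\rho-1-\rho/5\ge3\rho/10$. For $d=t-t_j$, it follows that
$$e^{-(\rho-1)d+\psi(t)-\psi(t_j)}\le e^{-3\rho d/10}\le1-\tfrac15\min\{\rho d,1\}\le1-\tfrac\rho5\min\{d,1/K\}.$$
If $E(t_j)\le1$ for $j\le n$, then (3.3) gives $E'\le(\rho-\psi')(1-E)$ on $(t_n,t_{n+1})$. By induction, $E(\bar t)\le1$.

(c) Let $F^*(t):=\max_{[0,t]}|F|$. By (3.3), $|F'|\le2|\rho|F^*$. Since $|\rho-1|\le|\rho|$, we obtain for $d=t-t_j$
$$|e^{-(\rho-1)d}F(t_j)-F(t)|\le\min\{2,3|\rho|d\}F^*(t)\le3\max\{K,|\rho|\}\min\{d,1/K\}F^*(t).$$
Using (3.3) again gives $|F'|\le3\max\{K,|\rho|\}^2gF^*$. Gronwall's inequality proves (c).

(d) On $(t_n,t_{n+1})$ we have $g(t)\ge\min\{t-t_n,a\}$. The integral of $g$ over this interval is therefore at least $a(t_{n+1}-t_n)-a^2/2$. Summing over $n$ proves (d). □

**Proposition 3.6.** *There are absolute constants $\varepsilon_0\in(0,1)$ and $c_0>0$ such that, for every admissible polynomial $p$ of order $N$ and every $\varepsilon\in(0,\varepsilon_0]$,*
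$$\int_{\varepsilon^{3/2}}^{\pi}\sin^2(\omega/2)\,|p(e^{i\omega}-1)|^2\,e^{-2\omega^2/\varepsilon^2}\,d\omega\ \ge\ \varepsilon^3e^{-c_0(1+N\varepsilon^2)}.\tag{3.4}$$

*Proof.* Take $\Lambda$ and $\kappa$ from Lemma 2.3, and choose $\varepsilon_0>0$ with
$$4\sqrt{\varepsilon_0}\le\kappa,\qquad312\Lambda^2\sqrt{\varepsilon_0}\le1.\tag{3.5}$$
Put
$$\eta:=\sqrt\varepsilon,\qquad y_0:=e^\varepsilon-1\in[\varepsilon,\varepsilon+\varepsilon^2],\qquad b:=\Lambda^2(1+N\varepsilon^2).$$
Let $\bar t$ and $s$ be given by Lemma 3.5 with $K=2\Lambda$. Part (d) with $a=\varepsilon\Lambda$ gives
$$\varepsilon\bar t\le(s+b)/\Lambda.\tag{3.6}$$

*Step 1: an auxiliary function.* Define the entire functions
$$\rho(\zeta):=\frac{e^{\varepsilon\zeta}-1}{y_0},\qquad f(\zeta):=\rho(\zeta)\,p(\rho(\zeta)y_0)\,e^{\zeta^2-\bar t\zeta}.$$
Then $f(1)=e$, and $f$ is bounded on every vertical strip. Let
$$S:=\{\omega\in\mathbb R:\operatorname{dist}(\omega,(2\pi/\varepsilon)\mathbb Z)\ge\eta\},\qquad\delta:=\Big(\int_S|f(i\omega)|^2d\omega\Big)^{1/2}>0.$$
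For $|\omega|\le\pi$ we have $\sum_{k\in\mathbb Z}e^{-2(\omega+2\pi k)^2/\varepsilon^2}\le3e^{-2\omega^2/\varepsilon^2}$. By rescaling, periodicity and symmetry, the left side of (3.4) is thus at least $\varepsilon^3\delta^2/24$. We may assume $\delta<1$. It remains to bound $m:=\log(1/\delta)$ by an absolute multiple of $b$.

The function $\varphi(\omega):=\log^+(|f(i\omega)|/\delta)$ is continuous and has compact support. Let $\Pi\ge0$ be its Poisson integral in the right half-plane, and put
$$U:=\log|f|-\Pi.$$
Then $U$ is subharmonic, $U\le\log|f|$, and (2.3) holds.

*Step 2: verification of (2.4) and (2.5).* Let $2\le\operatorname{Re}\zeta\le\Lambda$ and $\rho=\rho(\zeta)$. Since $\varepsilon\Lambda\le1/2$, Taylor's formula gives
$$|\rho|\le2|\zeta|,\qquad|\rho-\zeta|\le2\varepsilon|\zeta|^2.$$
In particular, $\log|\rho|+\operatorname{Re}(\zeta^2)\le2|\zeta|^2$. By (3.6) and $\Lambda\ge20$, we also have $2+2\varepsilon\bar t\le b+s/10$. Hence
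$$\log|f(\zeta)|\le(b+s/10)|\zeta|^2+\log|p(\rho y_0)e^{-\rho\bar t}|.\tag{3.7}$$
If $\zeta$ is real, then $\zeta\le\rho\le2\Lambda$. So (3.7) and Lemma 3.5 (b) give (2.4).

If $2\varepsilon|\zeta|^2\le1$, then $\operatorname{Re}\rho\ge1$. In this case (3.7) and Lemma 3.5 (c) give
$$\log|f(\zeta)|\le13(s+b)\max\{\Lambda,|\zeta|\}^2.$$
If $2\varepsilon|\zeta|^2>1$, then Lemma 3.5 (a) and (3.6) give
$$\log|f(\zeta)|\le2|\zeta|^2+2\bar t|\zeta|\le2|\zeta|^2+4(s+b)|\zeta|^3/\Lambda.$$
In both cases (2.5) holds. Lemma 2.3 now yields
$$U(2\eta)\le78(s+b)\Lambda^2,\qquad U(1)\le78b\Lambda^2-s-\kappa m.\tag{3.8}$$

*Step 3: the Poisson integral.* Since $\log^+x\le x^2$, we have $\int_S\varphi\le1$. Put $M:=\log p(\varepsilon\eta)\ge0$. Outside $S$ we have $|e^{i\varepsilon\omega}-1|\le\varepsilon\eta$, and therefore $\varphi\le M+m$.

For $0<x\le1$, the Poisson kernel at $x$ is at most $1/(\pi x)$. On the interval of $\mathbb R\setminus S$ centred at $2\pi k/\varepsilon$, where $k\ne0$, it is at most $1/(\pi^3k^2x)$. Each such interval has length $2\eta$. Consequently,
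$$\Pi(x)\le\frac{1+\frac83\eta(M+m)}{\pi x}\le\frac{1+\eta(M+m)}x.\tag{3.9}$$
We have $\rho(2\eta)\ge\eta$, and $p$ is nondecreasing on $[0,\infty)$. Thus
$$\log\eta+M-2\eta\bar t\le\log f(2\eta)\le U(2\eta)+\frac1{2\eta}+\frac{M+m}2.$$
Since $2\eta\log(1/\eta)\le1$, this implies
$$\eta M\le2\eta U(2\eta)+\eta m+4\varepsilon\bar t+2.\tag{3.10}$$

*Step 4: conclusion.* Combining $1=\log f(1)=U(1)+\Pi(1)$ with (3.9) and (3.10), we obtain
$$0\le U(1)+2\eta U(2\eta)+2\eta m+4\varepsilon\bar t+2.$$
Inserting (3.6) and (3.8) gives
$$(\kappa-2\eta)m\le78b\Lambda^2+2-s+(156\eta\Lambda^2+4/\Lambda)(s+b).$$
By (3.5), $\kappa-2\eta\ge\kappa/2$ and $156\eta\Lambda^2+4/\Lambda\le1$. Hence $m\le160\Lambda^2b/\kappa$, as required. □

### 3.2. The sublinear rate

**Theorem 3.7.** *There is an absolute constant $c>0$ with the following property. Consider Example 2.2 with $\Omega=(0,\pi)$. Let $\{r_k\}_{k\ge0}$ be nonnegative and nonincreasing, with $\sum_kr_k^2\le1$. Then there is $z_0$ with $\operatorname{dist}(z_0,\operatorname{Fix}T)\le1$ such that, for all parameters satisfying Assumption 3.3, Algorithm 3.2 gives*
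$$\|u_k-v_k\|\ge c\,r_k\qquad(\forall k\ge0).$$

*Proof.* Put $d_k:=v_k-u_k$. We have
$$z_{k+1}-z_k=\lambda_kd_k+\sum_{j=1}^k\alpha_{k,j}(z_j-z_{j-1}).$$
By induction, $z_{k+1}-z_k$ is a nonnegative combination of $d_0,\dots,d_k$. The same is then true of
$$w_{k+1}-w_k=\lambda_kd_k+\sum_{j=1}^{k+1}\alpha_{k+1,j}(z_j-z_{j-1}).$$
In view of (2.2), it follows that
$$w_k(\omega)=p_k(e^{i\omega}-1)\,z_0(\omega),\quad\text{with }p_k\text{ admissible of order }k.\tag{3.11}$$

For $j\ge0$, let $k_j:=4^j-1$ and $\epsilon_j:=2^{-j}\varepsilon_0$. Define $z_0\ge0$ by
$$z_0(\omega)^2:=\sum_{j\ge0}4^jr_{k_j}^2\,\epsilon_j^{-1}e^{-2\omega^2/\epsilon_j^2}.$$
Monotonicity of $\{r_k\}$ gives $\sum_j4^jr_{k_j}^2\le\frac43\sum_kr_k^2$. Hence $\|z_0\|^2\le\frac43\sqrt{\pi/8}<1$.

If $k_j\le k<k_{j+1}$, then $k\epsilon_j^2\le4$. Keeping only the $j$th term of $z_0^2$, we deduce from (2.2), (3.11) and Proposition 3.6 that
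$$\|u_k-v_k\|^2\ge4^jr_{k_j}^2\epsilon_j^2e^{-5c_0}\ge\varepsilon_0^2e^{-5c_0}r_k^2.$$
This proves the theorem with $c=\varepsilon_0e^{-5c_0/2}$. □

**Corollary 3.8.** *For every $N\ge0$ there are subspaces $X_1,X_2$ of $\mathbb R^{2N+4}$ and a point $z_0$ with the following property. For $A=N_{X_1}$, $B=N_{X_2}$ and $C=0$, we have $\operatorname{dist}(z_0,\operatorname{Fix}T)\le1$, and every run of Algorithm 3.2 under Assumption 3.3 satisfies*
$$\min_{0\le k\le N}\|u_k-v_k\|\ge\frac c{\sqrt{N+1}}.$$

*Proof.* Apply Theorem 3.7 with $r_k=(N+1)^{-1/2}$ for $k\le N$ and $r_k=0$ otherwise. For $k\le N$, the function $\sin^2(\omega/2)|p_k(e^{i\omega}-1)|^2$ is a cosine polynomial of degree at most $N+1$.

By Carathéodory's theorem, there is a nonnegative measure $\sum_{l=1}^{N+2}m_l\delta_{\omega_l}$ on $[0,\pi]$ that gives all such cosine polynomials the same integrals as $z_0(\omega)^2d\omega$. In $\mathbb C^{N+2}$, take $X_1=\mathbb R^{N+2}$, $X_2=\prod_le^{i\omega_l/2}\mathbb R$ and the starting point $(\sqrt{m_l})_l$. The norm of the starting point is unchanged. So are the first $N+1$ residuals, for every choice of parameters. □

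**Remark 3.9.**

- By (3.1), square summability cannot be dropped from Theorem 3.7, and the order in Corollary 3.8 is attained without inertia.
- The proof uses only that $w_{k+1}-w_k$ is a nonnegative combination of $v_j-u_j$ for $j\le k$. It therefore also covers heavy-ball variants with nonnegative coefficients. Any method that evaluates the splitting step at points $w_0=z_0,w_1,\dots$ and has a better worst-case order at these points must violate this sign condition.
- The bound also applies to the infeasibility of $u_k$. Take the product of two copies of Example 2.2, started at $(z_0,iz_0)$. Then $\operatorname{dist}(u_k,X_2\times X_2)$ equals the residual of one copy.

## 4. Linear convergence for affine problems

We now consider problems on which the algorithm without inertia converges linearly.

**Assumption 4.1.** In Problem 3.1, the following hold for the operator $T$ in (2.1):

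(A1) the graphs of $A$, $B$ and $C$ are affine subspaces;

(A2) either $\gamma\in(0,4\beta)$ and $\lambda=1-\gamma/(4\beta)$, or $C=0$ and $\lambda=1$;

(A3) $\|z-Tz\|\ge\theta\operatorname{dist}(z,\operatorname{Fix}T)$ for all $z\in\mathcal H$, where $\theta\in(0,1]$.

Under (A1) and (A2), $T$ is affine and $1/2$-averaged. Put
$$\nu:=\theta/9,\qquad\mu:=\nu^{2/3},\qquad\kappa_0:=1/1400,$$
and define positive numbers $a_j$ by
$$a(q)=\sum_{j\ge0}a_jq^j:=\kappa_0\left(\frac{\nu^2}{(1+\nu-q)^2}+\frac{4\nu^3}{(1+\nu-q)^3}\right)\frac\mu{1+\mu-q}.\tag{4.1}$$
With $\alpha_{k,j}=a_{k-j}$, the inertial term can be computed from four nested exponential moving averages of the increments. The scheme thus needs only a fixed number of stored vectors.

**Theorem 4.2.** *There are absolute constants $c_1,c_2,c_3,\theta_0>0$ such that the following hold.*

(i) *Under Assumption 4.1, run Algorithm 3.2 with $\lambda_k=\lambda$ and $\alpha_{k,j}=a_{k-j}$. Let $\overline z$ be the projection of $z_0$ onto $\operatorname{Fix}T$. Then*
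$$\limsup_{k\to\infty}\|w_k-\overline z\|^{1/k}\le\exp(-c_1\theta^{4/3}),$$
*and $u_k$ converges at least as fast to the solution $J_{\gamma A}(\overline z)$.*

(ii) *For each $\theta\in(0,\theta_0]$, there are a problem satisfying Assumption 4.1 and a point $z_0$ with $\operatorname{dist}(z_0,\operatorname{Fix}T)=1$ such that, for all parameters satisfying Assumption 3.3,*
$$\operatorname{dist}(w_k,\operatorname{Fix}T)\ge\|u_k-v_k\|\ge c_3\theta\exp(-c_2\theta^{4/3}k)\qquad(\forall k\ge0).$$

*Proof.* (i) We use generating functions, as in the classical analysis of stationary multi-step methods [19].

After a translation, $\overline z=0$ and $T$ is linear. Since $T$ is nonexpansive, $X:=(\operatorname{Fix}T)^\perp$ is the closure of $\operatorname{ran}(I-T)$. This subspace is invariant and contains all $z_k$ and $w_k$. On $X$, the operator $I-T$ has dense range and is bounded below by $\theta$, so its inverse has norm at most $1/\theta$. Also $\|2T-I\|\le1$.

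Every spectral value $\xi$ of the complexification of $T|_X$ therefore satisfies $|2\xi-1|\le1$ and $|1-\xi|\ge\theta$. If $\xi\ne0$, this gives
$$\operatorname{Re}(1-1/\xi)\le0,\qquad|1-1/\xi|\ge\theta.\tag{4.2}$$

Put $\chi(q):=q+q(1-q)a(q)$. The formal series $Z=\sum_kz_kq^k$ and $W=\sum_kw_kq^k$ satisfy $Z-z_0=qTW$ and $W=Z+a(q)((1-q)Z-z_0)$. Hence
$$(I-\chi(q)T)Z=(I-qa(q)T)z_0.\tag{4.3}$$
Let $r:=\kappa_0\mu^2/8$, and note that $r\le\nu/2$. We claim that
$$|q|^2\le1+2r\quad\Longrightarrow\quad\operatorname{Re}(1-\chi(q))>0\ \text{ or }\ |1-\chi(q)|<\theta.\tag{4.4}$$
By (4.2), the claim makes $I-\chi(q)T$ invertible on the complexification of $X$ throughout this disc. Then $Z$ and $W$ are holomorphic there, and
$$\limsup_k\|w_k\|^{1/k}\le(1+2r)^{-1/2}.$$
Since $J_{\gamma A}$ is nonexpansive, this proves (i).

It remains to prove (4.4). Put $\zeta=1-q$. Then $1-\chi(q)=\zeta-\Phi(\zeta)$, where
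$$\Phi(\zeta):=\zeta K_1(\zeta)K_2(\zeta),\qquad K_1(\zeta):=\frac{\kappa_0\nu^2(\zeta+5\nu)}{(\zeta+\nu)^3},\qquad K_2(\zeta):=\frac{\mu(1-\zeta)}{\zeta+\mu}.$$
On the half-plane $\operatorname{Re}\zeta\ge-\nu/2$, we have $|\zeta+d|\ge\max\{|\zeta|,d/2\}$ for every $d\ge\nu$. It follows that
$$|K_1|\le36\kappa_0,\qquad|\zeta K_1'|\le4|K_1|,\qquad|K_2|\le3,\qquad|\zeta K_2'|\le4.$$
On this half-plane we therefore have
$$|\Phi'(\zeta)|\le684\kappa_0\le\tfrac12,\qquad|\Phi(\zeta)|\le\tfrac12|\zeta|.\tag{4.5}$$

Next we estimate $\Phi$ on the imaginary axis. Direct calculation gives
$$i\omega K_1(i\omega)=-\kappa_0\nu^2\,\frac{2\nu\omega^2(\omega^2-7\nu^2)+i(\omega^5+12\nu^2\omega^3-5\nu^4\omega)}{(\nu^2+\omega^2)^3},$$
$$K_2(i\omega)=\mu\,\frac{(\mu-\omega^2)-i(1+\mu)\omega}{\mu^2+\omega^2}.$$
Suppose that $3\nu\le\omega\le\mu$. The first number has nonpositive real part and imaginary part at most $-\kappa_0\nu^2/(2\omega)$. The second has nonnegative real part and imaginary part at most $-\omega/(2\mu)$. Since $\nu^2=\mu^3$, we get $\operatorname{Re}\Phi(i\omega)\le-\kappa_0\mu^2/4$.

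If instead $\omega\ge\mu$, then $|\Phi(i\omega)|\le15\kappa_0\nu^2/\omega\le\mu^2/8$. By symmetry, the two cases give
$$\omega^2/4-\operatorname{Re}\Phi(i\omega)\ge\kappa_0\mu^2/4=2r\qquad(|\omega|\ge3\nu).\tag{4.6}$$

Now let $|q|^2\le1+2r$ and write $\zeta=x+i\omega$, so that $x\ge\omega^2/2-r$. There are three cases.

- If $|\omega|\ge3\nu$, then (4.5) and (4.6) give
$$\operatorname{Re}(\zeta-\Phi(\zeta))\ge x-\tfrac12|x|-\operatorname{Re}\Phi(i\omega)\ge\tfrac14\omega^2-\tfrac32r-\operatorname{Re}\Phi(i\omega)>0.$$
- If $|\omega|<3\nu$ and $|\zeta|\ge6\nu$, then $x\ge\frac{\sqrt3}2|\zeta|$, because $x\ge-\nu/2$. By (4.5), $\operatorname{Re}(\zeta-\Phi(\zeta))>0$.
- If $|\zeta|<6\nu$, then $|\zeta-\Phi(\zeta)|<9\nu=\theta$.

This proves (4.4).

(ii) Let $\omega_\theta:=2\arcsin\theta\in[2\theta,\pi\theta]$. Take Example 2.2 with $\Omega=(\omega_\theta,\pi)$ and $\lambda=1$. By (2.2), Assumption 4.1 holds. Let $z_0$ be the positive constant function of norm $1$, so that $z_0^2\ge1/\pi$.

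For small $\theta$, Proposition 3.6 applies with $\varepsilon=\omega_\theta^{2/3}$. Together with (2.2) and (3.11), it gives
$$\|w_k\|^2\ge\|u_k-v_k\|^2\ge\pi^{-1}\omega_\theta^2\exp\big(-c_0(1+k\omega_\theta^{4/3})\big).$$
Since $\operatorname{Fix}T=\{0\}$, this proves (ii). □

**Remark 4.3.** The exponent $4/3$ separates nonnegative inertia from two neighbouring classes.

- In the alternated inertial algorithm of [18], $w_{k+1}-w_k$ is a real multiple of $v_k-u_k$. Consider two lines at angle $\omega/2$, where $\sin(\omega/2)=\theta$. Each step multiplies $w_k$ by $1+h(e^{i\omega}-1)$ for some real $h$, and this number has modulus at least $\sqrt{1-\theta^2}$. Order $\theta^{-2}$ iterations per digit are thus necessary, as they are without inertia [2].
- Halpern's iteration has fixed point residual at most $2\operatorname{dist}(z_0,\operatorname{Fix}T)/(k+1)$ [17]. Under (A3), restarting it gives $O(\theta^{-1})$ iterations per digit.

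## 5. Primal-dual splitting algorithms

Let $\mathcal G$ be a second real Hilbert space, let $L\colon\mathcal H\to\mathcal G$ be bounded and linear, and let $B$ now act on $\mathcal G$. We consider the inclusion
$$0\in A(x)+L^*B(Lx)+C(x).$$
Adding inertia to the forward-backward type algorithm of [23], as is done with alternation in [18, (4.13)], leads to the following scheme.

**Algorithm 5.1.** Choose $\boldsymbol z_0\in\mathcal H\times\mathcal G$ and $\tau,\sigma>0$ with $\tau\sigma\|L\|^2<1$. For $k\ge0$, set
$$\begin{cases}(x_k,v_k)=\boldsymbol z_k+\sum_{j=1}^k\alpha_{k,j}(\boldsymbol z_j-\boldsymbol z_{j-1}),\\ \hat x_k=J_{\tau A}\big(x_k-\tau(L^*v_k+C(x_k))\big),\\ \hat v_k=J_{\sigma B^{-1}}\big(v_k+\sigma L(2\hat x_k-x_k)\big),\\ \boldsymbol z_{k+1}=(x_k,v_k)+\lambda_k(\hat x_k-x_k,\hat v_k-v_k).\end{cases}$$

The natural norm for this algorithm is given by
$$\|(x,v)\|_{\boldsymbol V}^2:=\|x\|^2/\tau-2\langle Lx,v\rangle+\|v\|^2/\sigma.$$

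**Theorem 5.2.** *Let $\tau,\sigma>0$ and $\vartheta\in(0,1)$. There are a constant $c_\vartheta>0$, depending only on $\vartheta$, and a problem with*
$$A=C=0,\qquad B=N_{\{0\}},\qquad\tau\sigma\|L\|^2=\vartheta,$$
*whose only primal-dual solution is $0$, with the following property. For every $\{r_k\}$ as in Theorem 3.7, there is $\boldsymbol z_0$ with $\|\boldsymbol z_0\|_{\boldsymbol V}\le1$ such that every run of Algorithm 5.1 under Assumption 3.3 satisfies*
$$\|(\hat x_k-x_k,\hat v_k-v_k)\|_{\boldsymbol V}\ge c_\vartheta r_k\qquad(\forall k\ge0).$$

*Proof.* Let $\bar\omega:=2\arcsin\sqrt\vartheta$ and $\mathcal H=\mathcal G=L^2((0,\bar\omega);\mathbb R)$. Let $L$ be multiplication by $\sin(\omega/2)/\sqrt{\tau\sigma}$, which is self-adjoint and injective. The map
$$\Psi(x,v):=x/\sqrt\tau+ie^{i\omega/2}v/\sqrt\sigma$$
is an isometry from $(\mathcal H\times\mathcal G,\|\cdot\|_{\boldsymbol V})$ onto $L^2((0,\bar\omega);\mathbb C)$.

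Both resolvents in Algorithm 5.1 are the identity. Using $e^{i\omega}-1=2ie^{i\omega/2}\sin(\omega/2)$, we find
$$\Psi(\hat x_k-x_k,\hat v_k-v_k)=\tfrac12(e^{i\omega}-1)\Psi(x_k,v_k).$$
Thus Algorithm 5.1 becomes Algorithm 3.2 for Example 2.2 with $\Omega=(0,\bar\omega)$. It remains to localize (3.4) to this interval.

The function $Q(\omega):=\sin^2(\omega/2)|p_k(e^{i\omega}-1)|^2$ is a nonnegative polynomial of degree at most $k+1$ in $\cos\omega$. By the Markov and Chebyshev inequalities for polynomials [5], there is $D\ge1$, depending only on $\bar\omega$, such that
$$\max_{[0,\pi]}Q\le D^{k+1}\int_0^{\bar\omega/2}Q\,d\omega.$$
Consequently,
$$\int_{\bar\omega}^\pi Qe^{-2\omega^2/\varepsilon^2}d\omega\le\pi D^{k+1}e^{-3\bar\omega^2/(2\varepsilon^2)}\int_0^{\bar\omega/2}Qe^{-2\omega^2/\varepsilon^2}d\omega.$$
Choose $\varepsilon_\vartheta\in(0,\varepsilon_0]$ so small that the factor on the right is at most $1$ whenever $(k+1)\varepsilon^2\le4\varepsilon_\vartheta^2$. For such $k$ and $\varepsilon$, the integral of $Qe^{-2\omega^2/\varepsilon^2}$ over $(0,\bar\omega)$ is at least half the right side of (3.4) with $N=k$. The proof of Theorem 3.7 now applies with $\epsilon_j=2^{-j}\varepsilon_\vartheta$. □

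## 6. Conclusions

We have shown that nonnegative inertia cannot improve the worst-case order $1/\sqrt N$ of the residual of three-operator splitting, whatever its size, memory or tuning. The same holds for primal-dual splitting of forward-backward type. For general monotone inclusions, the acceleration sought in [18] therefore requires a mechanism outside this class, such as anchoring or a correction term. For affine problems with an error bound of small modulus $\theta$, nonnegative inertia lowers the worst-case asymptotic cost per digit from order $\theta^{-2}$ to order $\theta^{-4/3}$, and no further.

Our constants are not optimized. The lower bounds leave room for gains by a constant factor and for gains on particular problems, such as those reported in [18]. The upper bound in Theorem 4.2 is proved only for affine problems with known $\theta$.
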